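# A Direct Proof of Contractivity for Generalized Nash Equilibrium Seeking With Coupling Inequality Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Franci and Bianchi showed that, under an explicit stepsize bound, the primal-dual forward-backward (FB) algorithm is a contraction for games with a strongly monotone, Lipschitz pseudogradient, affine coupling inequalities of full row rank, and no local constraints. We give a shorter, elementary proof of their theorem, with the same stepsizes, norm and rate. The proof adds one relation for the primal update to one for the dual update and completes a square. It uses neither an operator splitting nor the inverse of the preconditioner. The same inequality yields mean-square convergence in stochastic games under a variance-reduction assumption, at a linear rate if the batch sizes grow geometrically.**

***Index Terms*—Contractivity, generalized Nash equilibrium problems, primal-dual algorithms.**

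## I. Introduction

In a generalized Nash equilibrium problem, selfish agents interact through their costs and through shared constraints, such as the capacity of a market or of a network link. A common way to compute a generalized Nash equilibrium (GNE) is to price the constraints and alternate between updates of the actions and of the prices. The forward-backward (FB) algorithm [3] is a basic method of this kind. It is the counterpart for games of the Condat–Vũ iteration [4], [5].

Linear rates for such methods are delicate, because strong monotonicity of the game does not directly control the prices. A rank condition on the constraints supplies the missing control. This was shown for equality constraints in [6]. For inequality constraints, it was shown in [7] for a different algorithm, assuming that each agent's constraint block has full row rank. Franci and Bianchi [1, Th. 2] only require full row rank of the overall constraint matrix, and prove that the FB iteration is a contraction in a weighted norm.

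Their proof follows the approach of Dirren et al. [2] to saddle-point problems. It first rewrites the iteration as the composition of a forward step and a preconditioned resolvent. It estimates the resolvent through normal-cone selections and a spectral bound on the inverse of the preconditioner. It then estimates the forward step through a Schur complement and the block inversion formula. Finally, it combines the two partial estimates.

*Contributions:* We show that the rewriting and both partial estimates can be replaced by one short computation. We work under the assumptions of [1]: a strongly monotone, Lipschitz pseudogradient, affine coupling constraints of full row rank, and no local constraints.

- We prove [1, Th. 2] with its stepsize range, norm and rate. The same proof covers a whole interval of norms, one of which gives a better rate for small dual stepsizes.
- We deduce the stochastic convergence result of [1] from the same computation, under the same variance-reduction assumption.

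Technically, we write the change of the weighted distance directly from the two updates. Three of its terms form a perfect square once a term $\alpha\|A^\top v_+\|^2$ is added to both sides, where $v_+$ is the difference of the updated prices. This added term is exactly the control on the prices that contractivity requires.

Several ingredients come from earlier work. The preconditioner metric is due to He and Yuan [8], and direct energy estimates for extrapolated primal-dual steps appear in [9]. Retaining a term of the form $\|A^\top v\|^2$ is a known device for other primal-dual iterations [7], [10], [11]. In [12, Lemma 4.8], it is combined with a cross-term Lyapunov function and with the standard treatment of the projection that we also use. The form of the contraction norm, and the final passage from a decrease inequality to a rate, are those of [1] and [2, Prop. 2]. What we add is Lemma 3 and its proof.

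*Notation:* We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $\|\cdot\|$ for the Euclidean and spectral norms. For a symmetric matrix $M$, $\|w\|_M^2:=\langle Mw,w\rangle$, and $\succ,\preceq$ refer to the semidefinite order. The normal cone of $\mathbb R^m_{\ge0}$ is $\mathrm N$. The projection onto $\mathbb R^m_{\ge0}$ is $P$, and it satisfies

$$\|P(y)-P(y')\|^2\le\langle P(y)-P(y'),\,y-y'\rangle. \tag{1}$$

Indeed, (1) holds in each coordinate, because $t\mapsto\max\{t,0\}$ is nondecreasing and 1-Lipschitz. Standing Assumptions apply to all statements below.

## II. Problem Description

### A. Generalized Nash Equilibrium Problem

Each agent $i\in\{1,\dots,N\}$ controls $x_i\in\mathbb R^{n_i}$. Given the actions $x_{-i}$ of the others, it solves

$$\min_{x_i\in\mathbb R^{n_i}} J_i(x_i,x_{-i})\quad\text{s.t.}\quad Ax\le b,$$

where $x=\mathrm{col}(x_1,\dots,x_N)\in\mathbb R^n$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$.

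*Standing Assumption 1 (Convexity):* The constraints are feasible. Each $J_i$ is continuous, and is convex and continuously differentiable in $x_i$. □

The pseudogradient is $F(x):=\mathrm{col}(\nabla_{x_1}J_1(x),\dots,\nabla_{x_N}J_N(x))$. A point $x^\star$ is a variational GNE (v-GNE) if, for some common multiplier $\lambda^\star$, it solves the Karush–Kuhn–Tucker conditions

$$F(x^\star)+A^\top\lambda^\star=0,\qquad Ax^\star-b\in\mathrm N(\lambda^\star). \tag{2}$$

*Standing Assumption 2 (Strong monotonicity):* There are $\mu_F,\ell>0$ such that, for all $x,x'$,

$$\langle F(x)-F(x'),x-x'\rangle\ge\mu_F\|x-x'\|^2,\qquad \|F(x)-F(x')\|\le\ell\|x-x'\|.\quad\square$$

*Standing Assumption 3 (Full-rank constraints):* The smallest eigenvalue $\mu_A$ of $AA^\top$ is positive. □

### B. The FB Algorithm

Fix stepsizes $\alpha,\beta>0$. For $\omega=(x,\lambda)\in\mathbb R^{n+m}$ and $p\in\mathbb R^n$, define $G(\omega,p):=(x_+,\lambda_+)$ by

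$$\begin{aligned}x_+&=x-\alpha(p+A^\top\lambda),\\ \lambda_+&=P\big(\lambda+\beta(2Ax_+-Ax-b)\big).\end{aligned} \tag{3}$$

The FB algorithm takes $p$ to be the pseudogradient:

$$\omega^{k+1}=\mathcal T(\omega^k),\qquad \mathcal T(\omega):=G(\omega,F(x)). \tag{4}$$

*Lemma 1:* The fixed points of $\mathcal T$ are exactly the solutions of (2).

*Proof:* The equation $\mathcal T(\omega)=\omega$ says that $F(x)+A^\top\lambda=0$ and $\lambda=P(\lambda+\beta(Ax-b))$. The latter is equivalent to $Ax-b\in\mathrm N(\lambda)$. ■

We first state the result informally. The quantitative version is Theorem 2.

*Theorem 1 ([1]):* If $\alpha$ and $\beta$ are sufficiently small, then $\mathcal T$ is a contraction in a weighted Euclidean norm, and $x^k$ converges linearly to the unique v-GNE.

## III. Contractivity Analysis

Let

$$\kappa:=\alpha\beta\|A\|^2>0,\qquad \zeta:=\max\{\tfrac1\alpha,\tfrac1\beta\}+\|A\|,\qquad \Phi:=\begin{bmatrix}\frac1\alpha I_n&-A^\top\\-A&\frac1\beta I_m\end{bmatrix},$$

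so that, for $w=(u,v)\in\mathbb R^n\times\mathbb R^m$,

$$\|w\|_\Phi^2=\tfrac1\alpha\|u\|^2-2\langle Au,v\rangle+\tfrac1\beta\|v\|^2. \tag{5}$$

*Lemma 2 (Bounds on $\Phi$):* If $\kappa<1$, then $0\prec\Phi\preceq\zeta I$.

*Proof:* The middle term in (5) has absolute value at most $2\|A\|\|u\|\|v\|$. This is at most $\sqrt\kappa\,(\frac1\alpha\|u\|^2+\frac1\beta\|v\|^2)$, which gives the first bound. It is also at most $\|A\|\|w\|^2$, which gives the second. ■

### A. A One-Step Inequality

We compare two applications of (3), with arbitrary inputs $(\omega,p)$ and $(\omega',p')$. Denote the differences by

$$w=(u,v):=\omega-\omega',\qquad g:=p-p',\qquad w_+=(u_+,v_+):=G(\omega,p)-G(\omega',p').$$

*Lemma 3 (One-step inequality):* If $\kappa<1$, then

$$\|w_+\|_\Phi^2+\alpha\|A^\top v_+\|^2\le\|w\|_\Phi^2-2\langle g,u\rangle+\frac{\alpha}{1-\kappa}\|g\|^2. \tag{6}$$

*Proof:* Let $r:=g+A^\top v$ and $d:=v_+-v$. The primal update gives $u_+=u-\alpha r$, hence

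$$\tfrac1\alpha\|u_+\|^2=\tfrac1\alpha\|u\|^2-2\langle Au,v\rangle-2\langle g,u\rangle+\alpha\|r\|^2. \tag{7}$$

In the dual update, the arguments of $P$ differ by $v+\beta A(u_+-\alpha r)$. Thus (1) gives $\langle v_+,d\rangle\le\beta\langle v_+,A(u_+-\alpha r)\rangle$. Since $2\langle v_+,d\rangle=\|v_+\|^2-\|v\|^2+\|d\|^2$, this reads

$$\tfrac1\beta\|v_+\|^2-2\langle Au_+,v_+\rangle\le\tfrac1\beta\|v\|^2-\tfrac1\beta\|d\|^2-2\alpha\langle r,A^\top v_+\rangle. \tag{8}$$

Sum (7) and (8), and add $\alpha\|A^\top v_+\|^2$ to both sides. On the right, this completes the square of $r-A^\top v_+=g-A^\top d$:

$$\|w_+\|_\Phi^2+\alpha\|A^\top v_+\|^2\le\|w\|_\Phi^2-2\langle g,u\rangle+\alpha\|g-A^\top d\|^2-\tfrac1\beta\|d\|^2.$$

Now (6) follows from Young's inequality:

$$\alpha\|g-A^\top d\|^2\le\frac{\alpha}{1-\kappa}\|g\|^2+\frac\alpha\kappa\|A^\top d\|^2\le\frac{\alpha}{1-\kappa}\|g\|^2+\frac1\beta\|d\|^2.\qquad\blacksquare$$

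### B. Contractivity of the Full Iteration

*Theorem 2 (Contractivity and linear convergence):* Let $\alpha,\beta>0$ satisfy

$$\alpha<\frac{2\mu_F}{\ell^2+2\mu_F\beta\|A\|^2}. \tag{9}$$

Fix any $\gamma_\lambda\in(0,\alpha\mu_A]$, and set

$$\Psi:=\Phi+\mathrm{diag}(0_{n\times n},\gamma_\lambda I_m),\qquad \gamma_x:=2\mu_F-\frac{\alpha\ell^2}{1-\kappa},\qquad \gamma:=\frac{\min\{\gamma_x,\gamma_\lambda\}}{\zeta+\gamma_\lambda}.$$

Then $\Psi\succ0$ and $\gamma\in(0,1)$. With $\rho:=\sqrt{1-\gamma}$, for all $\omega,\omega'\in\mathbb R^{n+m}$,

$$\|\mathcal T(\omega)-\mathcal T(\omega')\|_\Psi\le\rho\,\|\omega-\omega'\|_\Psi. \tag{10}$$

Hence (2) has exactly one solution $\omega^\star$, and the iterates (4) converge to it Q-linearly, with $\|\omega^k-\omega^\star\|_\Psi\le\rho^k\|\omega^0-\omega^\star\|_\Psi$ for all $k\ge0$.

*Proof:* Condition (9) is equivalent to $\alpha\ell^2<2\mu_F(1-\kappa)$. Thus $\kappa<1$, $\gamma_x>0$ and $\gamma\in(0,1)$. By Lemma 2, $0\prec\Psi\preceq(\zeta+\gamma_\lambda)I$. Since $\gamma_\lambda\|v_+\|^2\le\alpha\mu_A\|v_+\|^2\le\alpha\|A^\top v_+\|^2$, Lemma 3 gives

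$$\|w_+\|_\Psi^2\le\|w\|_\Phi^2-2\langle g,u\rangle+\frac{\alpha}{1-\kappa}\|g\|^2. \tag{11}$$

Take $p=F(x)$ and $p'=F(x')$, so that $\langle g,u\rangle\ge\mu_F\|u\|^2$ and $\|g\|\le\ell\|u\|$. Then

$$\begin{aligned}\|w_+\|_\Psi^2&\le\|w\|_\Phi^2-\gamma_x\|u\|^2=\|w\|_\Psi^2-\gamma_x\|u\|^2-\gamma_\lambda\|v\|^2\\ &\le\|w\|_\Psi^2-\min\{\gamma_x,\gamma_\lambda\}\|w\|^2\le(1-\gamma)\|w\|_\Psi^2,\end{aligned}$$

which is (10). Banach's fixed point theorem and Lemma 1 give the remaining claims. ■

*Remark 1 (The constants of [1]):* Since $\zeta>1/\alpha$, the value $\gamma_\lambda=\mu_A/\zeta$ is admissible. With this value, Theorem 2 is exactly [1, Th. 2]. □

*Remark 2 (Small dual stepsizes):* Fix $\alpha<2\mu_F/\ell^2$ and let $\beta\to0$, so that $\zeta\sim1/\beta$. The choice $\gamma_\lambda=\mu_A/\zeta$ gives $\gamma\sim\mu_A\beta^2$. The choice $\gamma_\lambda=\alpha\mu_A$ gives, in its own norm, $\gamma\sim\min\{2\mu_F-\alpha\ell^2,\alpha\mu_A\}\,\beta$. The guaranteed decrease per step thus improves from order $\beta^2$ to order $\beta$. □

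## IV. Stochastic Case

Suppose now that $J_i(x)=\mathbb E[f_i(x,\xi_i)]$, where $\xi_i$ is random and $f_i$ is differentiable in $x_i$. At step $k$, each agent averages a prescribed number $S_k\ge1$ of sampled partial gradients. Stacking these averages gives an estimate $\hat F^k$ of $F(x^k)$, and the iteration becomes

$$\omega^{k+1}=G(\omega^k,\hat F^k). \tag{12}$$

Let $\varepsilon^k:=F(x^k)-\hat F^k$, and let $\mathcal M_k$ be the σ-algebra generated by $x^0,\dots,x^k$. We use the noise condition of [1].

*Assumption 1 (Variance reduction):* For some $\nu_1,\nu_2>0$ and all $k\ge0$, almost surely,

$$\mathbb E[\|\varepsilon^k\|^2\mid\mathcal M_k]\le\frac{\nu_1\|x^k-x^\star\|^2+\nu_2}{S_k}.\quad\square$$

*Theorem 3:* Let Assumption 1 hold, and let $\alpha,\beta,\Psi,\rho$ be as in Theorem 2. For the iterates (12), set $V_k:=\mathbb E[\|\omega^k-\omega^\star\|_\Psi^2]$, and suppose that $V_0<\infty$. If $S_k\to\infty$, then $V_k\to0$. If $S_k\ge q^{-(k+1)}$ for all $k$, where $q\in(0,1)$, then for each $\bar\rho\in(\rho,1)$ there is $C>0$ such that

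$$V_k\le C\max\{\bar\rho^2,q\}^k\quad\text{for all }k\ge0. \tag{13}$$

*Proof:* Let $\tau:=\alpha/(1-\kappa)$. Inequality (11) with $w=0$ and $g=\varepsilon^k$ gives $\|\mathcal T(\omega^k)-\omega^{k+1}\|_\Psi^2\le\tau\|\varepsilon^k\|^2$. Together with (10), this yields

$$\|\omega^{k+1}-\omega^\star\|_\Psi\le\rho\|\omega^k-\omega^\star\|_\Psi+\sqrt\tau\,\|\varepsilon^k\|.$$

Set $e_k:=\sqrt{V_k}$ and $c:=(\tau\max\{\nu_1/\lambda_{\min}(\Psi),\nu_2\})^{1/2}$. By Minkowski's inequality and Assumption 1,

$$e_{k+1}\le\rho e_k+c(1+e_k)/\sqrt{S_k}.$$

In particular, every $e_k$ is finite. Fix $\rho<\sigma<\bar\rho<1$. If $S_k\to\infty$, there is $K$ such that

$$e_{k+1}\le\sigma e_k+c/\sqrt{S_k}\quad\text{for all }k\ge K. \tag{14}$$

Hence $(e_k)$ is bounded and $\limsup e_k\le\sigma\limsup e_k$, so $e_k\to0$.

If $S_k\ge q^{-(k+1)}$, then $1/\sqrt{S_k}\le s^k$, where $s:=\max\{\bar\rho,\sqrt q\}>\sigma$. Choose $M\ge c/(s-\sigma)$ so large that $e_k\le Ms^k$ for $k\le K$. This bound extends to all $k$ by induction, because (14) gives $e_{k+1}\le(\sigma M+c)s^k\le Ms^{k+1}$. Squaring gives (13) with $C=M^2$. ■

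*Remark 3:* In [1, Th. 3], the constant is written as $\bar CV_0$. For $V_0>0$, that form follows by taking $\bar C=C/V_0$. For $V_0=0$, the form (13) is needed, since noise can move the iterates away from $\omega^\star$. □

## V. Extensions and Outlook

The contraction theorem of [1] and its stochastic counterpart both follow from inequality (6). The algorithm is unchanged, so we refer to [1, Sec. V] for simulations. Lemma 3 uses the projection only through (1). Consequently, (10) holds with the same constants if $P$ is replaced by any firmly nonexpansive map, such as the projection onto $\mathbb R^{m_1}_{\ge0}\times\mathbb R^{m_2}$ that arises for mixed inequality and equality constraints. The identity $u_+=u-\alpha r$, on the other hand, relies on an unprojected primal step. As in [1], local constraint sets are therefore not covered.

## References

[1] B. Franci and M. Bianchi, "Linear convergence in (stochastic) generalized Nash equilibrium problems with coupling inequality constraints," *IEEE Control Syst. Lett.*, vol. 10, pp. 1357–1362, 2026.

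[2] C. Dirren, M. Bianchi, P. D. Grontas, J. Lygeros, and F. Dörfler, "Contractivity and linear convergence in bilinear saddle-point problems: An operator-theoretic approach," in *Proc. 28th Int. Conf. Artif. Intell. Statist.*, 2025, pp. 1954–1962.

[3] G. Belgioioso and S. Grammatico, "Projected-gradient algorithms for generalized equilibrium seeking in aggregative games are preconditioned forward-backward methods," in *Proc. Eur. Control Conf.*, 2018, pp. 2188–2193.

[4] L. Condat, "A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms," *J. Optim. Theory Appl.*, vol. 158, pp. 460–479, 2013.

[5] B. C. Vũ, "A splitting algorithm for dual monotone inclusions involving cocoercive operators," *Adv. Comput. Math.*, vol. 38, pp. 667–681, 2013.

[6] M. Bianchi, E. Benenati, and S. Grammatico, "Linear convergence in time-varying generalized Nash equilibrium problems," in *Proc. 62nd IEEE Conf. Decis. Control*, 2023, pp. 7220–7226.

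[7] M. Meng and X. Li, "Linear last-iterate convergence for continuous games with coupled inequality constraints," 2022, *arXiv:2207.13924*.

[8] B. He and X. Yuan, "Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective," *SIAM J. Imaging Sci.*, vol. 5, pp. 119–149, 2012.

[9] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, vol. 40, pp. 120–145, 2011.

[10] P. Chen, J. Huang, and X. Zhang, "A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration," *Inverse Problems*, vol. 29, Art. no. 025011, 2013.

[11] S. A. Alghunaim and A. H. Sayed, "Linear convergence of primal-dual gradient methods and their performance in distributed optimization," 2019, *arXiv:1904.01196*.

[12] W. Li, L. Pavel, P. J. Antsaklis, and H. Lin, "On the convergence of discrete-time primal-dual algorithm for distributed GNE seeking," 2026, *arXiv:2611.34757*.
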